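# Regression Adjustments for Double Randomization at Every Variance Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study covariate adjustment when the buyers and sellers of a marketplace are randomized separately. Sudijono et al. (2026) showed that the best linear adjustment can be estimated when the number of covariates is fixed and the variance does not decay too quickly. We construct an exactly unbiased estimator and prove a finite-sample oracle inequality for it, with no assumption on the potential outcomes, the number of covariates, or the relative sizes of the two sides. Its oracle is at least as efficient as every interacted or non-interacted linear adjustment. The cost of learning the adjustment is governed by a row-and-column leverage, and a lower bound over all estimators shows that this rate is exact for every covariate array. With $I$ buyers and $J$ sellers, any $o(I+J)$ doubly centered covariates with evenly spread leverage can be used at negligible cost, and this threshold is sharp. Generic covariates allow $o(IJ)$. We also give a normal approximation bound and conservative confidence intervals.

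## 1 Introduction

Multiple randomization designs (MRDs) measure spillovers in a marketplace by randomizing both of its sides [BBI+21, JLLW22]. They produce $IJ$ outcomes from only $I+J$ assignments, so covariates are valuable for precision. They are also hard to analyze. The variance of an MRD estimator can have any order between $1/(IJ)$ and $1/I+1/J$, and its limit need not be normal. Sudijono, Lei, Masoero, Vijaykumar, Imbens and McQueen [SLM+26] developed optimal regression adjustments for part of this range. They left open the remaining scaling regimes, the theory of interacted adjustments, and high-dimensional covariates. This paper addresses the three questions with one estimator.

### 1.1 Background

A uniformly random set $\mathcal I_1$ of $I_1$ buyers is selected, and $\mathcal I_0$ contains the other $I_0$. Independently, the sellers are split into $\mathcal J_1,\mathcal J_0$ of sizes $J_1,J_0$. We call these four sets *arms*. Under local interference [BBI+21], there is a fixed matrix $Y_\gamma\in\mathbb R^{I\times J}$ of potential outcomes for each *cell* $\gamma=(k,l)\in\{0,1\}^2$. It is observed on $\mathcal I_k\times\mathcal J_l$. Covariates $X_{ij}\in\mathbb R^d$ are known for all pairs.

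**Estimands.** For $c\neq0$, the target and its unadjusted estimator are
$$\tau_c=\sum_\gamma \frac{c_\gamma}{IJ}\sum_{i,j}Y_{\gamma,ij},\qquad \hat\tau_c=\sum_{\gamma=(k,l)}\frac{c_\gamma}{I_kJ_l}\sum_{i\in\mathcal I_k,\,j\in\mathcal J_l}Y_{\gamma,ij}.$$
In the order $11,10,01,00$, the total effect has $c=(1,0,0,-1)$ and the direct effect has $c=(1,-1,-1,1)$. The spillover effects have $c=(0,1,0,-1)$ and $(0,0,1,-1)$.

**The existing guarantee.** Suppose $\sum_\gamma c_\gamma=0$. Let $\hat\tau_c(\beta)$ be the estimator computed after subtracting $X_{ij}^\top\beta$ from the outcomes, and let $\tilde\beta_c$ minimize its variance. The main result of [SLM+26] consists of their Theorems 3.1–3.2 and Propositions 3.1–3.2. It says that a plug-in $\hat\tau_c(\hat\beta_c)$ is asymptotically equivalent to $\hat\tau_c(\tilde\beta_c)$, is asymptotically normal, and admits conservative intervals. Its hypotheses include the following.

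- (H1) $d$ is fixed, $I\asymp J$, and the finite-population variances converge.
- (H2) The centered row means and column means of the covariates are bounded and have invertible limiting covariances. Squared centered entries are $o(I)$.
- (H3) $I^2\operatorname{Var}\hat\tau_c(\tilde\beta_c)\to\infty$.

They also assume that the residuals are spread out and that the cell variances are not too small. The direct effect is treated separately, assuming that row and column variation is of lower order.

### 1.2 Motivation: the total effect

Without these hypotheses the plug-in can do harm. Take $I=J$ and treat half of each side. Let $u,v\in\{\pm1\}^I$ each sum to zero, and put
$$X_{ij}=u_i+v_j,\qquad Y_{11}=uv^\top,\qquad Y_{00}=0.$$
The total effect and the optimal coefficient are both zero. Let $\bar u,\bar v$ be the means over the treated arms. Then $\sqrt I(\bar u,\bar v)$ converges to a pair $(Z_1,Z_2)$ of independent standard normals. The formulas of [SLM+26, Section 2] give
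$$\hat\beta_c=\frac{\bar v(1-\bar u^2)+\bar u(1-\bar v^2)}{2(2-\bar u^2-\bar v^2)},\qquad \hat\tau_c(\hat\beta_c)=\bar u\bar v-2(\bar u+\bar v)\hat\beta_c .$$
Hence $I\hat\tau_c\Rightarrow Z_1Z_2$, while $I\hat\tau_c(\hat\beta_c)\Rightarrow-(Z_1^2+Z_2^2)/2$. The adjusted limit is always negative and has twice the second moment. On the same data, our estimator is unbiased with variance $O(I^{-3})$, which is of smaller order than that of the best linear adjustment.

### 1.3 Contributions

1. *An oracle inequality.* Theorem 3.1 bounds the excess variance of an exactly unbiased estimator for all potential outcomes and all $I,J,d$. It implies the efficiency guarantee of [SLM+26] and extends it to interacted adjustments, degenerate regimes and growing dimension.
2. *Arbitrary covariates.* Theorem 3.2 shows that a condition on ordinary leverages is enough, even when a few buyers or sellers dominate a covariate.
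3. *Lower bounds.* Theorems 4.1 and 4.2 show that no estimator can improve the rate in the first result or the threshold in the second.
4. *Inference.* Theorems 3.3 and 3.4 give a Wasserstein bound and conservative intervals. The same oracle adjustment minimizes both the variance and the limiting interval length. These two goals conflict within the class studied in [SLM+26].

### 1.4 Related Work

**Multiple Randomization Designs.** Variance formulas and conservative inference for unadjusted estimators are due to Masoero et al. [MVR+24]. Besides [SLM+26], the closest work is by Tian, Liu, Shi and Ding [TLSD26]. They show that Lin's regression [Lin13] does no asymptotic harm if the covariates are first split into buyer, seller and interaction components. We use the same split. The adjustment theorems in their Section 4 fix $d$ and assume a variance of order $1/I+1/J$. They also give joint inference for several effects, and a central limit theorem and variance correction that retain the interaction term. Non-normal limits in two-way arrays are studied by Menzel [Men21].

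| | [SLM+26] | [TLSD26, §4] | Theorem 3.1 |
|---|---|---|---|
| Guarantee | asymptotic | asymptotic | finite-sample, unbiased |
| Order of variance | $\gg I^{-2}$, and one special case | $1/I+1/J$ | any |
| Conditions on outcomes | moments, maxima, operator norm | moments | none |
| Number of covariates | fixed | fixed | up to $o(IJ)$ |

**Regression Adjustments in Experiments.** For a single randomized population, leverage governs adjustment with many covariates [LD21, CMO23, LYW25], and sample splitting can remove the bias exactly [LSLD25]. Cross-fitting has been developed for multiway clustered samples [CKMS22]. Design-based adjustment has also been studied for edge-level outcomes [YLD+26] and network interference [YZL26].

Our construction borrows three older ideas. Mickey [Mic59] obtained unbiased regression estimators by fitting on the first part of an ordered sample. The sequential weights and the averaging over orders go back to Raj [Raj56] and Murthy [Mur57]. Contracting an error with fresh batches resembles Gross's golfing scheme [Gro11].

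### 1.5 Further Setup & Notation

Throughout, $I_k\ge\pi I$ and $J_l\ge\pi J$ for some $\pi>0$, and each arm has at least four units. The constant $C$ depends only on $\pi$. Unmarked norms are Euclidean or Frobenius, $e_i$ is a coordinate vector, and $H$ is the centering matrix of the appropriate size. Primes mark seller-side objects.

**Matrix notation.** Every matrix has a unique decomposition
$$Y=\mu\mathbf 1\mathbf 1^\top+r\mathbf 1^\top+\mathbf 1s^\top+A,\tag{1}$$
with $r,s\perp\mathbf 1$ and $A=HAH$ *doubly centered*. Put
$$\xi=\sqrt{\frac{I(I-1)}{I_0I_1}}\,H\mathbf 1_{\mathcal I_1},\qquad \alpha_k=\frac1{I_k}-\frac1I,\qquad p_k=(2k-1)\sqrt{\frac{\alpha_k}{I-1}},$$
and define $\eta,\alpha'_l,q_l$ in the same way for sellers. The vectors $\xi,\eta$ are independent, with mean zero and covariance $H$. Also $|p_k|\asymp1/I$ and $|q_l|\asymp1/J$. The mean of a vector $r\perp\mathbf 1$ over $\mathcal I_k$ is $p_k\xi^\top r$. Define
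$$a_k=p_k\sum_lc_{kl}r_{kl},\qquad b_l=q_l\sum_kc_{kl}s_{kl},\qquad M_{kl}=c_{kl}p_kq_lA_{kl},$$
and let $a,b,M$ be their sums. As in [MVR+24],
$$\hat\tau_c-\tau_c=\xi^\top a+\eta^\top b+\xi^\top M\eta,\qquad \sigma^2:=\operatorname{Var}\hat\tau_c=\|a\|^2+\|b\|^2+\|M\|^2.\tag{2}$$

Errors will be measured on the scale $\Lambda=\Lambda^B+\Lambda^S+\Lambda^{BS}$, where
$$\Lambda^B=\sum_k\|a_k\|^2,\qquad\Lambda^S=\sum_l\|b_l\|^2,\qquad\Lambda^{BS}=\sum_\gamma\|M_\gamma\|^2.$$
This is the variance with the cross terms omitted, and $\sigma^2\le4\Lambda$. The conservative variance bound of [SLM+26] is $V^{\rm cell}=(\sum_\gamma|c_\gamma|\Sigma_\gamma^{1/2})^2$, where $\Sigma_\gamma$ is the variance of the observed mean of cell $\gamma$. The triangle inequality gives $\Lambda\le V^{\rm cell}$. For the direct effect, buyer and seller effects shared by all cells do not enter $\Lambda$.

## 2 Sweep Adjustments

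### 2.1 Working Models and the Oracle

Decompose the $d$ covariate matrices as in (1). Let $\mathcal U_0,\mathcal V_0,\mathcal M_0$ be the spans of their row, column and doubly centered parts. A *linear adjustment* subtracts from each $Y_\gamma$ a fixed matrix $u_\gamma\mathbf 1^\top+\mathbf 1v_\gamma^\top+X_\gamma$ with $(u_\gamma,v_\gamma,X_\gamma)\in\mathcal U_0\times\mathcal V_0\times\mathcal M_0$. With centered covariates, this includes both classes in [SLM+26] and the class in [TLSD26]. By (2), the smallest standard deviation attainable is
$$\sigma_{\rm opt}=\operatorname{dist}\big((a,b,M),\ \mathcal U_0\times\mathcal V_0\times\mathcal M_0\big).$$
In particular, $\sigma^2_{\rm opt}\le\operatorname{Var}\hat\tau_c(\tilde\beta_c)$.

**Definition 2.1.** A *working model* consists of three nonrandom subspaces.

- $\mathcal U\subset\mathbb R^I$ and $\mathcal V\subset\mathbb R^J$ are orthogonal to $\mathbf 1$. Their projections are $P,P'$, and we put $Q=H-P$, $Q'=H-P'$.
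- $\mathcal M$ is a space of matrices $X$ satisfying $X=QXQ'$. Its projection is $\Pi$.

The *canonical model* is $(\mathcal U_0,\mathcal V_0,Q\mathcal M_0Q')$.

The residual $Y^*$ of $Y$ keeps $\mu$ in (1) and replaces the other parts by
$$r^*=Qr,\qquad s^*=Q's,\qquad A^*=QAQ'-\Pi A.$$
Each of these maps is an orthogonal projection. Stars mark quantities computed from the $Y_\gamma^*$. Thus the *oracle* $\hat\tau_c^*$ is unbiased for $\tau_c$, with variance $\sigma_*^2\le\sigma^2$ and scale $\Lambda_*\le\Lambda$.

For the canonical model, the projections annihilate every linear adjustment. Therefore
$$\sigma_*\le\sigma_{\rm opt}.\tag{3}$$
The inequality can be strict, because the oracle also removes seller-specific slopes on buyer covariates and buyer-specific slopes on seller covariates. In Section 1.2, $\sigma_*=0$.

**Definition 2.2.** Let $h^B=\max_iP_{ii}$ and $h^S=\max_jP'_{jj}$. Let $h^{\mathcal M}$ be the largest squared norm of a row or column of a matrix $X\in\mathcal M$ with $\|X\|\le1$. The *block leverage* is $h=h^{BS}=\max(h^B,h^S,h^{\mathcal M})$.

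By duality, $h^{\mathcal M}$ is the maximum of $\|\Pi(e_iv^\top)\|^2$ and $\|\Pi(ue_j^\top)\|^2$ over all $i,j$ and unit vectors $u,v$.

### 2.2 The Estimator

Fix an integer $K\ge0$ such that every arm has at least $4K$ units.

**Folds.** Order each arm uniformly at random, independently. Consider an arm of $m$ units from a side of $n$. Its *forward pass* uses the first $\lfloor m/2\rfloor$ units as a pilot and holds out the rest. Its *backward pass* reverses the order and exchanges these roles. In either pass, cut the pilot into $K$ folds $F_1,\dots,F_K$ of size $\lfloor m/(4K)\rfloor$ and a remainder $F_{K+1}$. Let $F_{K+2}$ be the held-out set.

**Weights.** Let $N_t$ be the units of the side that are outside $F_1\cup\dots\cup F_{t-1}$, and set
$$z_t=\mathbf 1_{F_1\cup\dots\cup F_{t-1}}+\frac{|N_t|}{|F_t|}\mathbf 1_{F_t},\qquad G_t=\operatorname{diag}(z_t)-\frac{z_tz_t^\top}{n}.$$

**Sweeps.** For cell $(k,l)$, choose a pass of $\mathcal I_k$ and a pass of $\mathcal J_l$. Starting from $Y_\gamma$, apply for $t=1,\dots,K+1$ the map
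$$\Phi_t(Y)=(\mathrm{Id}-PG_t)\,Y\,(\mathrm{Id}-G'_tP')-\Pi(G_tYG'_t).\tag{4}$$
Call the result $\tilde Y_\gamma$. The matrices $G_t,G_t'$ are supported on the arms, so the observed block of $\tilde Y_\gamma$ depends only on the observed block of $Y_\gamma$.

**Averaging.** The *sweep estimator* is
$$\hat\tau_c^{\rm sw}=\sum_\gamma c_\gamma\operatorname{avg}\frac{z_{K+2}^\top\tilde Y_\gamma z'_{K+2}}{IJ}.$$
Here $\operatorname{avg}$ runs over the four pairs of passes. A pass has weight $|F_{K+2}|/m$, and a pair has the product weight. The vector $z_{K+2}$ equals $1$ on the pilot and $1+(n-m)/|F_{K+2}|$ on the held-out set, so
$$\operatorname{avg}z_{K+2}=\frac nm\mathbf 1_{\rm arm}.\tag{5}$$

The estimator is linear in the outcomes and inverts no sample Gram matrix. For the zero working model it equals $\hat\tau_c$.

## 3 Finite-Sample and Asymptotic Theory

Proofs are in the appendix. Expectations are over the assignment and the orderings. With $C_0=21120/\pi^2$ and $0^0=1$, define
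$$R^\theta=h^\theta\left\{\Lambda_*^\theta+(C_0K^2h^\theta)^K\Lambda^\theta\right\},\qquad R=R^B+R^S+R^{BS}.$$

**Theorem 3.1 (Oracle Inequality).** *For every working model and all potential outcomes, $\mathbb E\hat\tau_c^{\rm sw}=\tau_c$ and*
$$\mathbb E(\hat\tau_c^{\rm sw}-\hat\tau_c^*)^2+\left|\operatorname{Var}\hat\tau_c^{\rm sw}-\sigma_*^2\right|\le CR.$$
*The same holds after averaging over any number of independent orderings, or over all orderings.*

For $K=0$ we have $R\le2h\Lambda$. Further sweeps replace $\Lambda$ by the residual scale $\Lambda_*$, which matters when the covariates explain nearly everything. Let $\bar h=\max(h,1/I,1/J)$ and $c_0=(eC_0)^{-1/2}$. The choice $K=\lfloor c_0/\sqrt{\bar h}\rfloor$ is admissible and makes $(C_0K^2h)^K\le e^{-K}$. Together with (3), this gives the following.

**Corollary 3.1.** *For the canonical model and this $K$,*
$$\operatorname{Var}\hat\tau_c^{\rm sw}\le\sigma_{\rm opt}^2+Ch\left(\Lambda_*+e^{-c_0/\sqrt{\bar h}}\Lambda\right).$$

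**Example 3.1 (The regime of [SLM+26]).** Under (H1) and (H2), the canonical model has $h^B,h^S=O(1/I)$. Also $\Lambda^B,\Lambda^S=O(1/I)$ and $\Lambda^{BS}=O(I^{-2})$. Since $h\le1$, any fixed $K$ gives $R=O(I^{-2})$. By (H3),
$$\operatorname{Var}\hat\tau_c^{\rm sw}\le(1+o(1))\operatorname{Var}\hat\tau_c(\tilde\beta_c).$$
No condition on the residuals is used.

**Example 3.2 (Strong covariates).** Hypothesis (H3) fails when the covariates explain the buyer and seller effects. A typical case has $I\asymp J$, $h\asymp\Lambda\asymp1/I$ and $\sigma_*^2\asymp\Lambda_*\asymp I^{-2}$. Then $K=1$ gives $\operatorname{Var}\hat\tau^{\rm sw}_c=(1+O(1/I))\sigma_*^2$.

**Example 3.3 (Direct effect).** Take $\mathcal U=\mathcal V=\{0\}$ and $\mathcal M=\mathcal M_0$. The oracle is then exactly $\hat\tau_c(\tilde\beta_c)$, because a common adjustment leaves $a,b$ unchanged and shifts $M$ by an arbitrary element of $\mathcal M_0$. With $K=0$, the excess variance is at most $Ch\Lambda^{BS}$, however large the buyer and seller effects are.

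Suppose the covariates are one draw of independent standard normals. Then $\mathcal M_0$ is a uniformly random subspace of a space of dimension $n=(I-1)(J-1)$. For a fixed $B$ with $\|B\|\le1$, concentration on the sphere [Ver18, Section 5.1] gives $\mathbb P(\|\Pi B\|>\sqrt{d/n}+x)\le2e^{-nx^2/C}$. Take a union bound over $i$, $j$ and $1/2$-nets of the two unit spheres, which have at most $5^I$ and $5^J$ points. With probability at least $1-e^{-(I+J)}$,
$$h\le C\,\frac{d+I+J}{IJ}.$$
So $d=o(IJ)$ suffices as $I,J\to\infty$. Conversely, taking the trace of $\Pi$ shows that always $h\ge\dim\mathcal M/(IJ)$.

### 3.1 Arbitrary Covariates

Block leverage can be large for a covariate that is spread over many pairs, such as one dominated by a single buyer. The remedy is to treat that buyer's row as an extra seller covariate.

Let $\ell^B,\ell^S,\ell^{BS}$ be the ordinary maximum leverages, that is, the largest diagonal entries of the projections onto $\mathcal U_0,\mathcal V_0,\mathcal M_0$. Put
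$$\kappa=\ell^B+\ell^S+\min(d,I,J)\,\ell^{BS}.$$

**Theorem 3.2.** *From any covariates one can construct a working model such that, with $K=0$ and for all potential outcomes,*
$$\operatorname{Var}\hat\tau_c^{\rm sw}\le\sigma_{\rm opt}^2+C\kappa^{1/9}\Lambda.$$

For fixed $d$, it is enough that the three ordinary leverages vanish. For standardized doubly centered covariates, this allows squared entries of order $o(IJ)$, compared with $o(I)$ in (H2). If such covariates have evenly spread leverage, meaning $\ell^{BS}=O(d/(IJ))$, then $\kappa\to0$ whenever $d=o(I+J)$.

### 3.2 Normal Approximation and Conservative Inference

Inference requires residuals that are spread out. Define
$$\delta=\max_{k,l}\max\left(\|a_k^*\|_\infty,\ \|b_l^*\|_\infty,\ \|M^*_{kl}\|_{\rm op}\right),\qquad\varepsilon=\delta+\sqrt R.$$
Let $d_W$ be the $1$-Wasserstein distance.

**Theorem 3.3.** *For every working model and all potential outcomes,*
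$$d_W\big(\hat\tau_c^{\rm sw}-\tau_c,\ \mathsf N(0,\sigma_*^2)\big)\le C\varepsilon.$$

For the zero working model, this sharpens [SLM+26, Theorem 3.3], whose conditioning argument we follow. It removes their logarithmic term, their $I^{-1/2}$ term, the square root on their operator-norm ratio, and the requirement $I\asymp J$.

To estimate the variance, form the following on each observed block:
$$\rho_\gamma=\operatorname{avg}\tilde Y_\gamma z'_{K+2}/J,\qquad\rho'_\gamma=\operatorname{avg}\tilde Y_\gamma^\top z_{K+2}/I,\qquad\bar Y_\gamma=\operatorname{avg}\tilde Y_\gamma.$$
For a vector, let $\mathsf s^2$ be its sample variance over the arm. For a matrix, let $\mathsf s^2$ be the squared norm of its observed block after double centering, divided by $(I_k-1)(J_l-1)$.

The first estimator has the form used in [MVR+24, SLM+26]:
$$\hat V^{\rm cell}=\Big(\sum_\gamma|c_\gamma|\max(\hat\Sigma_\gamma,0)^{1/2}\Big)^2,\qquad\hat\Sigma_\gamma=\alpha_k\mathsf s^2(\rho_\gamma)+\alpha'_l\mathsf s^2(\rho'_\gamma)-\alpha_k\alpha'_l\mathsf s^2(\bar Y_\gamma).$$
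The second applies Cauchy–Schwarz within each side, an idea from [TLSD26, Remark 5]:
$$\hat V^{\rm side}=(\hat\omega_0+\hat\omega_1)^2+(\hat\omega_0'+\hat\omega_1')^2,\qquad\hat\omega_k^2=\alpha_k\mathsf s^2\Big(\sum_lc_{kl}\rho_{kl}\Big),\quad\hat\omega_l'^2=\alpha_l'\mathsf s^2\Big(\sum_kc_{kl}\rho'_{kl}\Big).$$
The target of the first is $V_*^{\rm cell}$. The target $V_*^{\rm side}$ of the second is defined by the same formula with
$$\omega_k^2=\|a_k^*\|^2+\|M^*_{k0}+M^*_{k1}\|^2,\qquad\omega_l'^2=\|b_l^*\|^2+\|M^*_{0l}+M^*_{1l}\|^2.$$
Both targets are at least $\sigma_*^2$, by the triangle inequality. For the canonical model, the argument for (3) shows that no linear adjustment gives a smaller value of either.

Let $\varepsilon_\gamma$ be the value of $\varepsilon$ when all coordinates of $c$ other than $c_\gamma$ are set to zero.

**Theorem 3.4 (Conservative Inference).** *Consider any sequence of populations, working models and choices of $K$, with positive variance targets.*

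*(a) If $\varepsilon^2=o(V_*^{\rm side})$, then $\hat V^{\rm side}/V_*^{\rm side}\to1$ in probability.*

*(b) If $\max_\gamma\varepsilon_\gamma^2=o(V_*^{\rm cell})$, then $\hat V^{\rm cell}/V_*^{\rm cell}\to1$ in probability.*

*In each case, the interval centered at $\hat\tau_c^{\rm sw}$ with standard error $\hat V^{1/2}$ and the normal critical value has at least nominal asymptotic coverage. If both conditions hold, the shorter interval may be used.*

In (b), the contribution of $h\Lambda_*$ is negligible as soon as $h\to0$. The condition on $\delta$ keeps three of the five quantities in [SLM+26, Assumption 2], applied to our residuals. No lower bound on individual cell variances is needed.

## 4 Lower Bounds

Here $\hat t$ is any estimator. It may be biased, nonlinear or randomized. The first result says that block leverage is the exact cost of reproducing the oracle.

**Theorem 4.1.** *For every working model,*
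$$\frac{\pi^4}{4}\,h\ \le\ \inf_{\hat t}\ \sup_{Y:\,\Lambda>0}\frac{\mathbb E(\hat t-\hat\tau_c^*)^2}{\Lambda}\ \le\ Ch.$$

An estimator can be accurate without reproducing a given oracle, as Theorem 3.2 shows. The next result bounds the mean squared error itself.

**Theorem 4.2.** *For every integer $g\ge1$ there is $N_0$ with the following property. Let $N\ge N_0$ be even, let $J\ge8g$ be a power of two, let $I=(J-1)Ng$, and treat half of each side. There are $d\le I/g$ doubly centered covariates such that:*

*(a) all ordinary leverages equal $d/(IJ)$, $\kappa\le1/g$, and the canonical model has $h\le1/g$;*

*(b) for every $\hat t$, some potential outcomes satisfy*
$$\mathbb E(\hat t-\tau_c)^2>\sigma_{\rm opt}^2+\frac{\Lambda}{4g}.$$

An excess error of order $h\Lambda$ is therefore unavoidable in general. The condition $d=o(I+J)$ cannot be relaxed to $d\le\epsilon(I+J)$ for any $\epsilon>0$.

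Fix $N$ and let $J\to\infty$. Then $I\asymp J$ and every ordinary leverage tends to zero, yet no estimator attains the optimal variance uniformly. For the direct effect, $\sigma^2_{\rm opt}$ here is exactly the oracle variance of [SLM+26].

## 5 Discussion

The best linear adjustment in an MRD can be matched or improved upon without knowing the scaling regime and without bias. For doubly centered covariates with evenly spread leverage, the number that can be used is limited by the number of randomized units in the worst case. In the generic case it is limited by the number of pairs.

### 5.1 Directions for Future Research

**Sharper remainders.** We do not claim that the exponential term in Corollary 3.1 or the exponent $1/9$ in Theorem 3.2 is optimal. The constants are crude, and we have not studied the choice of $K$ numerically. When cancellation between arms makes $\sigma_*^2$ much smaller than $\Lambda_*$, our bound gives a variance ratio tending to one only if $R=o(\sigma_*^2)$.

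**Non-normal residuals.** Theorem 3.1 holds whatever the limit law is. Our intervals still require that the residual interaction have no dominant singular value.

## Appendix A: Bounds for a Single Sweep

For $\lambda\ge1$, call a random vector $z\in\mathbb R^n$ a *$\lambda$-weight* if
$$0\le z_i\le\lambda,\qquad\textstyle\sum_iz_i=n,\qquad\mathbb Ez=\mathbf 1,\qquad\operatorname{Cov}z\preceq\lambda\,\mathrm{Id}.$$
Write $\zeta=z-\mathbf 1$ and $G=\operatorname{diag}(z)-zz^\top/n$. Then $G\mathbf 1=0$ and $0\preceq G\preceq\operatorname{diag}(z)\preceq\lambda\,\mathrm{Id}$. Hence
$$\mathbb EG^2\preceq\lambda\,\mathbb EG\preceq\lambda\,\mathrm{Id}.\tag{6}$$

In either pass, given the earlier folds, $F_t$ is a simple random sample from $N_t$. So $z_t$ has conditional mean $\mathbf 1$ and conditional covariance
$$\frac{|N_t|}{|F_t|}\cdot\frac{|N_t|-|F_t|}{|N_t|-1}\,H_{N_t},\tag{7}$$
where $H_N$ projects onto the vectors supported on $N$ that sum to zero. The first $K$ folds have size at least $m/(8K)$, and the last two have size at least $m/8$. Thus $z_t$ is conditionally a $\lambda$-weight, with $\lambda=8K/\pi$ for $t\le K$ and $\lambda=8/\pi$ for $t>K$.

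**Lemma A.1.** *Let $z$ be a $\lambda$-weight. Let $T$ be a linear map on matrices with $n$ rows such that $\|T(e_iv^\top)\|^2\le h\|v\|^2$ for all $i,v$. If $\mathbf 1^\top A=0$, then*
$$\mathbb E\|T(GA-A)\|^2\le4\lambda h\|A\|^2.$$

*Proof.* Let $A_i$ be the $i$th row of $A$. Since $z^\top A=\zeta^\top A$,
$$T(GA-A)=\sum_i\zeta_iT(e_iA_i)-\sum_i\frac{z_i}{n}T(e_i\zeta^\top A).$$
The covariance bound shows that the first sum has mean square at most $\lambda h\|A\|^2$. The second sum is a convex combination of terms of norm at most $\sqrt h\|\zeta^\top A\|$, so it obeys the same bound. ∎

Let $\mathcal F$ be the space of doubly centered $A$ with $A^*=0$. The projection of a doubly centered $B$ onto $\mathcal F$ is
$$\Pi_{\mathcal F}B=B-B^*=PB+QBP'+\Pi B.\tag{8}$$

**Lemma A.2.** *Let $z,z'$ be independent $\lambda$-weights, let $\Phi$ be the corresponding map (4), and let $A$ be doubly centered.*

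*(a) $\Phi(A)-A^*\in\mathcal F$, and $\mathbb E\|\Phi(A)-A^*\|^2\le110\lambda^2h\|A\|^2$.*

*(b) If $A=A^*$, then $\mathbb E\|\Pi_{\mathcal F}(GAG')\|^2\le64\lambda^2h\|A\|^2$.*

*Proof.* Normalize $\|A\|=1$. Write $GAG'-A=(G-\mathrm{Id})AG'+A(G'-\mathrm{Id})$. Apply Lemma A.1 to each term, conditioning on $z'$ and using (6) for the first. This gives
$$\|\Pi(GAG'-A)\|_{L^2}\le4\lambda\sqrt h.\tag{9}$$

For (a), put $B=A(\mathrm{Id}-G'P')=AQ'-A(G'-\mathrm{Id})P'$. This matrix is doubly centered. The two terms on the right are orthogonal, so $\mathbb E\|B\|^2\le1+4\lambda h\le5\lambda$. Since $(\mathrm{Id}-PG)B=QB-P(G-\mathrm{Id})B$,
$$\Phi(A)-A^*=-QA(G'-\mathrm{Id})P'-P(G-\mathrm{Id})B-\Pi(GAG'-A).$$
Each term lies in $\mathcal F$. By Lemma A.1 and (9), their $L^2$ norms sum to at most $(2+2\sqrt5+4)\lambda\sqrt h$. This proves (a).

For (b), we have $PA=0$, so $PGAG'=P(G-\mathrm{Id})AG'$. This has $L^2$ norm at most $2\lambda\sqrt h$, and by symmetry so does $GAG'P'$. Since $\Pi A=0$, (8) and (9) finish the proof. ∎

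## Appendix B: Proofs of the Oracle Inequalities

### B.1 Proof of Theorem 3.1

Fix a pass for each arm.

*Step 1: the components evolve separately.* Because $G_t\mathbf 1=0$ and $G'_t\mathbf 1=0$, a sweep fixes $\mu$ and acts on the other parts of (1) by
$$r\mapsto(\mathrm{Id}-PG_t)r,\qquad s\mapsto(\mathrm{Id}-P'G_t')s,\qquad A\mapsto\Phi_t(A).$$
These maps preserve $r^*$, $s^*$ and $A^*$. Hence
$$\tilde Y_\gamma=Y_\gamma^*+\phi_\gamma\mathbf 1^\top+\mathbf 1\phi_\gamma'^\top+D_\gamma,\qquad\phi_\gamma\in\mathcal U,\ \ \phi'_\gamma\in\mathcal V,\ \ D_\gamma\in\mathcal F.\tag{10}$$
Put $\phi_k=\sum_lc_{kl}\phi_{kl}$ and $\phi'_l=\sum_kc_{kl}\phi'_{kl}$. The two cells of arm $\mathcal I_k$ use the same buyer maps. So $a_k^*/p_k+\phi_k$ is the result of sweeping the vector $a_k/p_k$, and it depends only on the pilot of that arm.

*Step 2: contraction.* Let $A_t$ be the interaction of cell $\gamma$ after $t$ sweeps, and let $x_t=\mathbb E\|A_t\|^2$. Apply Lemma A.2(a) conditionally on the earlier folds of the two arms. For $1\le t\le K$,
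$$x_t\le\|A^*\|^2+\varrho\,x_{t-1},\qquad\varrho=110(8K/\pi)^2h.$$
If $\varrho\le1/2$, then $x_K\le2\|A^*\|^2+\varrho^Kx_0$. Otherwise $x_K\le(1+\varrho)^Kx_0\le(3\varrho)^Kx_0$, because $\|A^*\|^2\le x_0$. Note that $3\varrho=C_0K^2h$. The last sweep has $\lambda=8/\pi$, so
$$\mathbb E\|D_\gamma\|^2\le Chx_K\le Ch\left\{\|A_\gamma^*\|^2+(C_0K^2h)^K\|A_\gamma\|^2\right\}.$$

For $r\perp\mathbf 1$ we have $(\mathrm{Id}-PG_t)r-r^*=-P(G_t-\mathrm{Id})r$. Lemma A.1 therefore gives the same recursion with $h^B$ in place of $h$, and likewise for sellers. We conclude that
$$\frac{\mathbb E\|\phi_k\|^2}{I^2}\le CR^B,\qquad\frac{\mathbb E\|\phi'_l\|^2}{J^2}\le CR^S,\qquad\frac{c_\gamma^2\,\mathbb E\|D_\gamma\|^2}{I^2J^2}\le CR^{BS}.\tag{11}$$

*Step 3: bias and distance from the oracle.* Write $\zeta_k$ and $\zeta_l'$ for the final weights of $\mathcal I_k$ and $\mathcal J_l$ minus $\mathbf 1$. By (5) and (10), $\hat\tau_c^{\rm sw}-\hat\tau_c^*$ is a fixed convex combination, over passes, of
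$$\Delta=\sum_k\frac{\zeta_k^\top\phi_k}{I}+\sum_l\frac{\zeta_l'^\top\phi'_l}{J}+\sum_{k,l}c_{kl}\frac{\zeta_k^\top D_{kl}\zeta_l'}{IJ}.$$
Condition each term on the pilots of the one or two arms it involves. Its coefficient is then fixed. Its weights are centered, independent across sides, and have covariance at most $(8/\pi)\mathrm{Id}$. Thus $\mathbb E\Delta=0$, and (11) gives $\mathbb E\Delta^2\le CR$.

*Step 4: covariance with the oracle.* Let $T=\hat\tau_c^*-\tau_c=\xi^\top a^*+\eta^\top b^*+\xi^\top M^*\eta$. Let $N$ be the set of buyers outside the pilot of $\mathcal I_k$. It is a uniformly random set of size at least $\pi I$. So $(I/|N|)\mathbf 1_N$ is a $(1/\pi)$-weight, and its matrix is $G_N=(I/|N|)H_N$.

Given the pilot, $\xi$ differs from its conditional mean by a bounded deterministic multiple of $\zeta_k$. By (7),
$$\mathbb E[\zeta_k\xi^\top\mid\text{pilot}]=\vartheta\,G_N$$
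for a deterministic $\vartheta$ with $|\vartheta|\le C$. The terms of $T$ containing $\eta$ are uncorrelated with $\zeta_k^\top\phi_k$. Since $\phi_k\in\mathcal U$ and $Pa^*=0$,
$$\mathbb E[T\,\zeta_k^\top\phi_k]=\vartheta\,\mathbb E\langle P(G_N-\mathrm{Id})a^*,\phi_k\rangle.$$
Cauchy–Schwarz, Lemma A.1 and (11) bound its absolute value by $CI(h^B\Lambda_*^BR^B)^{1/2}\le CIR^B$. The seller terms are symmetric.

For an interaction term, condition on both pilots. Only $\xi^\top M^*\eta$ contributes. Since $D_{kl}\in\mathcal F$,
$$\mathbb E[T\,\zeta_k^\top D_{kl}\zeta'_l]=\vartheta\vartheta'\,\mathbb E\langle\Pi_{\mathcal F}(G_NM^*G'_{N'}),D_{kl}\rangle.$$
By Lemma A.2(b) and (11), its contribution to $|\mathbb E[T\Delta]|$ is at most $C(h\Lambda_*^{BS}R^{BS})^{1/2}\le CR^{BS}$.

Hence $|\mathbb E[T\Delta]|\le CR$. This bound, the identity $\mathbb E\Delta=0$ and the bound $\mathbb E\Delta^2\le CR$ all survive averaging over passes or orderings. Expanding the variance completes the proof. ∎

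### B.2 Proof of Theorem 3.2

If $\kappa=0$ or $\kappa>1$, the zero model works, since $\sigma=\sigma_{\rm opt}$ in the first case and $\sigma^2\le4\Lambda$ always. Otherwise put $\epsilon=\kappa^{1/3}$ and $t=\kappa^{1/9}$.

*Heavy rows and columns.* Let $\Pi_0$ project onto $\mathcal M_0$. Define positive semidefinite $J\times J$ matrices $B_i$ by $v^\top B_iv=\|\Pi_0(e_iv^\top)\|^2$. Their diagonal entries are at most $\ell^{BS}$, their traces sum to at most $d$, and $B_i\mathbf 1=0$. Call row $i$ *heavy* if $\|B_i\|_{\rm op}>\epsilon$.

There are at most $\min(d,I,J)/\epsilon$ heavy rows. If the minimum is $d$, this follows from the traces. If it is $I$, the claim is trivial. If it is $J$, then $\operatorname{tr}B_i\le J\ell^{BS}\le\kappa\le\epsilon$, and no row is heavy.

*The spaces $\mathcal U$ and $\mathcal V$.* Let $B$ be the projection onto $\mathcal V_0$ plus the sum of $B_i$ over heavy rows. Its diagonal entries are at most $\kappa/\epsilon$. Let $\mathcal V$ be spanned by its eigenvectors with eigenvalue above $\epsilon$. Then $P'\preceq B/\epsilon$, so $h^S\le\kappa/\epsilon^2=\epsilon$.

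Also $Q'BQ'\preceq\epsilon\,\mathrm{Id}$, and hence $Q'B_iQ'\preceq\epsilon\,\mathrm{Id}$ for every row, heavy or not. It follows that
$$\|Q'v\|\le\sqrt\epsilon\,\|v\|\quad(v\in\mathcal V_0),\qquad\|e_i^\top XQ'\|\le\sqrt\epsilon\,\|X\|\quad(X\in\mathcal M_0).$$
Construct $\mathcal U$ from $\mathcal U_0$ and the heavy columns in the same way.

For $X\in\mathcal M_0$, row $i$ of $QXQ'$ is $e_i^\top XQ'-(Pe_i)^\top XQ'$. Its norm is at most $2\sqrt\epsilon\|X\|$. The same bound holds for columns.

*The space $\mathcal M$.* Consider the map $X\mapsto QXQ'$ on $\mathcal M_0$. Let $\mathcal M$ be spanned by its left singular vectors with singular value above $t$. A unit element of $\mathcal M$ equals $QXQ'$ for some $X\in\mathcal M_0$ with $\|X\|\le1/t$. Therefore $h\le4\epsilon/t^2=4t$. Moreover, $\|X^*\|\le t\|X\|$ for all $X\in\mathcal M_0$.

*Conclusion.* Since $\sqrt\epsilon\le t$, the residual map has norm at most $t$ on $\mathcal U_0\times\mathcal V_0\times\mathcal M_0$. Split $(a,b,M)$ into its projection onto that space and the remainder. This gives $\sigma_*\le\sigma_{\rm opt}+t\sigma$, so $\sigma_*^2\le\sigma_{\rm opt}^2+12t\Lambda$. Theorem 3.1 with $R\le8t\Lambda$ finishes the proof. ∎

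## Appendix C: Proofs for Section 3.2

We use two published results.

- If $T$ is the sum of a simple random sample from the entries of a nonzero $x\perp\mathbf 1$, then $d_W(T,\mathsf N(0,\operatorname{Var}T))\le9\|x\|_3^3/\|x\|^2$. This is [Gol07, Theorem 5.1], in the form given in [SLM+26, Appendix C].
- Let $\xi^{ij}$ be $\xi$ with coordinates $i,j$ exchanged. The spectral gap of random transpositions [DS81] gives $\operatorname{Var}f(\xi)\le(2I)^{-1}\sum_{i<j}\mathbb E\{f(\xi^{ij})-f(\xi)\}^2$ for every $f$.

For $f=\xi^\top B\xi$ with $B$ symmetric, the difference equals $(\xi_j-\xi_i)(e_i-e_j)^\top B(\xi^{ij}+\xi)$. Its mean square is at most $C\|B(e_i-e_j)\|^2$. This gives the first bound below (compare [LD21, Lemma A.5]), and $B=vv^\top$ gives the second:
$$\operatorname{Var}(\xi^\top B\xi)\le C\|B\|^2,\qquad\mathbb E(\xi^\top v)^4\le C\|v\|^4.\tag{12}$$
The same bounds hold for $\eta$.

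**Lemma C.1.** *Let $x=a+M\eta$, where $a\perp\mathbf 1$, $M$ is doubly centered, and $\|a\|_\infty,\|M\|_{\rm op}\le4\delta$. Put $\omega^2=\|a\|^2+\|M\|^2$. Then $\mathbb E\|x\|^2=\omega^2$ and*
$$\operatorname{Var}\|x\|^2+\mathbb E\|x\|_4^4\le C\delta^2\omega^2.$$

*Proof.* Expand $\|x\|^2=\|a\|^2+2a^\top M\eta+\eta^\top M^\top M\eta$. This gives the mean. By (12), the variance is at most $C(\|M^\top a\|^2+\|M^\top M\|^2)$. Also by (12), $\mathbb Ex_i^4\le C(a_i^4+\|M_i\|^4)$, and each row satisfies $\|M_i\|\le\|M\|_{\rm op}$. ∎

**Proof of Theorem 3.3.** By Theorem 3.1, it suffices to treat $\hat\tau_c^*-\tau_c=\xi^\top x+\eta^\top b^*$, where $x=a^*+M^*\eta$. Let $\omega$ be as in Lemma C.1, and let $Z$ be an independent standard normal.

Suppose $\omega>0$. Given $\eta$, replacing $\xi^\top x$ by $\|x\|Z$ costs at most $C$ times
$$\frac{\|x\|_3^3}{\|x\|^2}\le\frac{\|x\|_4^2}{\|x\|}\le\frac{2\|x\|_4^2}{\omega}+\big|\|x\|-\omega\big|.$$
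The last inequality is clear if $\|x\|\ge\omega/2$. Otherwise, use $\|x\|_4^2/\|x\|\le\|x\|\le\omega-\|x\|$. Replacing $\|x\|Z$ by $\omega Z$ costs at most $|\|x\|-\omega|\le|\|x\|^2-\omega^2|/\omega$. By Lemma C.1, both costs have expectation at most $C\delta$. If $\omega=0$, these two steps are not needed.

Finally, replacing $\eta^\top b^*$ by an independent $\mathsf N(0,\|b^*\|^2)$ variable costs at most $C\|b^*\|_\infty$. ∎

**Lemma C.2.** *Let $\hat m_\gamma^2=c_\gamma^2\alpha_k\alpha'_l\mathsf s^2(\bar Y_\gamma)$. Then*
$$\mathbb E|\hat\omega_k-\omega_k|+\mathbb E|\hat\omega'_l-\omega'_l|+\mathbb E\big|\hat m_\gamma-\|M_\gamma^*\|\big|\le C\varepsilon.$$

*Proof.* We first replace $\tilde Y_\gamma$ by $Y_\gamma^*$. By (10), this changes $\sum_lc_{kl}\rho_{kl}$ by a constant vector plus
$$\operatorname{avg}\Big(\phi_k+\sum_lc_{kl}D_{kl}\zeta_l'/J\Big).$$
The seminorm $\sqrt{\alpha_k}\,\mathsf s(\cdot)$ ignores constants and is at most $C\|\cdot\|/I$. By (11), the change in $\hat\omega_k$ has mean square at most $CR$. The same holds for $\hat\omega'_l$. The change in $\hat m_\gamma$ is at most $C|c_\gamma|\operatorname{avg}\|D_\gamma\|/(IJ)$, which obeys the same bound.

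After this replacement, (5) gives $\hat\omega_k^2=(I-1)\mathsf s^2(x)$ with $x=a_k^*+(M^*_{k0}+M^*_{k1})\eta$. Explicitly,
$$\hat\omega_k^2=\frac{I-1}{I_k-1}\Big\{\sum_{i\in\mathcal I_k}x_i^2-\frac1{I_k}\Big(\sum_{i\in\mathcal I_k}x_i\Big)^2\Big\}.$$
Given $\eta$, its mean is $\|x\|^2$. By (12), its conditional variance is at most $C(\|x\|_4^4+\|x\|^4/I^2)\le C\|x\|_4^4$. Lemma C.1 yields $\mathbb E|\hat\omega_k^2-\omega_k^2|\le C\delta\omega_k$, and hence $\mathbb E|\hat\omega_k-\omega_k|\le C\delta$. Sellers are symmetric.

For the last term, write $M=M_\gamma^*$. After the replacement,
$$\hat m_\gamma^2=\frac{(I-1)(J-1)}{(I_k-1)(J_l-1)}\|H_{\mathcal I_k}MH_{\mathcal J_l}\|^2.$$
Its mean is $\|M\|^2$, because $\mathbb EH_{\mathcal I_k}=\frac{I_k-1}{I-1}H$. Let $U$ be the sum of $M_{ij}^2$ over the observed block. Conditioning on the sellers gives
$$\operatorname{Var}U\le\sum_i\|e_i^\top M\|^4+\sum_j\|Me_j\|^4\le2\delta^2\|M\|^2.$$
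Furthermore,
$$0\le U-\|H_{\mathcal I_k}MH_{\mathcal J_l}\|^2\le\|M\mathbf 1_{\mathcal J_l}\|^2/J_l+\|M^\top\mathbf 1_{\mathcal I_k}\|^2/I_k.$$
The right side has mean at most $C\|M\|^2/\min(I,J)\le C\|M\|^2_{\rm op}\le C\delta\|M\|$. Thus $\mathbb E|\hat m_\gamma^2-\|M\|^2|\le C\delta\|M\|$, which proves the claim. ∎

**Proof of Theorem 3.4.** Part (a) follows directly from Lemma C.2.

For (b), apply the lemma with all coordinates of $c$ except $c_\gamma$ set to zero. Then
$$c_\gamma^2\hat\Sigma_\gamma=\hat\omega_k^2+\hat\omega_l'^2-\hat m_\gamma^2,\qquad c_\gamma^2\Sigma_\gamma^*=\omega_k^2+\omega_l'^2-\|M_\gamma^*\|^2.$$
Each of the three population terms is at most $V_*^{\rm cell}$. Hence $c_\gamma^2(\hat\Sigma_\gamma-\Sigma_\gamma^*)=o_p(V_*^{\rm cell})$. Now use $|\max(x,0)^{1/2}-y^{1/2}|\le|x-y|^{1/2}$ for $y\ge0$.

For coverage, let $V$ be the relevant target, or the smaller target if both conditions hold. The triangle inequality gives $\varepsilon\le C\sum_\gamma\varepsilon_\gamma$, so in every case $\varepsilon^2=o(V)$ and $\hat V/V\to1$ in probability. Every subsequence has a further subsequence along which $\sigma_*^2/V\to\varsigma^2\le1$. Along it, Theorem 3.3 and Slutsky's theorem give $(\hat\tau_c^{\rm sw}-\tau_c)/\hat V^{1/2}\Rightarrow\mathsf N(0,\varsigma^2)$. ∎

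## Appendix D: Proofs for Section 4

In both proofs only one cell $(k,l)$ has nonzero outcomes, denoted $Y$. We choose it with $c_{kl}\ne0$ and rescale so that $c_{kl}=1$. Write $p=p_k$ and $q=q_l$.

### D.1 Proof of Theorem 4.1

The upper bound is Theorem 3.1 with $K=0$.

For the lower bound, assume $h>0$. Fix a buyer $i$, and let $E=\{i\notin\mathcal I_k\}$ and $m=I_k$. Given $E$, the arm is a simple random sample from the other $I-1$ buyers. For $x\perp\mathbf 1$, put $y=Ix_i^2/(I-1)\le\|x\|^2$. The mean and variance formulas for a sample sum give
$$\mathbb E\Big[\Big(\sum_{j\in\mathcal I_k}x_j\Big)^2\,\Big|\,E\Big]=\frac{m^2}{I(I-1)}\,y+\frac{m(I-1-m)}{(I-1)(I-2)}(\|x\|^2-y)\ge\frac{\pi^2}2\|x\|^2.$$
The normalizing factor in $\xi$ is at least one, and $\mathbb P(E)\ge\pi$. Hence $\mathbb E[1_E(\xi^\top x)^2]\ge\pi^3\|x\|^2/2$.

Suppose $Y$ is supported on row $i$. On $E$, the matrices $Y$ and $-Y$ produce the same data and opposite oracle values. For one of the two signs, therefore,
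$$\mathbb E(\hat t-\hat\tau_c^*)^2\ge\mathbb E[1_E(\hat\tau_c^*)^2].$$
On $E$, the oracle is minus the observed block mean of $Y-Y^*$. By symmetry between the sides, there are two cases.

*Case 1: $h=P_{ii}$.* Take $Y=e_i\mathbf 1^\top$. On $E$, the oracle is $-p\,\xi^\top Pe_i$. Since $\Lambda\le p^2$, the ratio is at least $\pi^3h/2$.

*Case 2: $h=\|\Pi(e_iv^\top)\|^2$ for a unit vector $v$.* We may take $v=Q'v$. Let $Y=e_iv^\top$, so that $r=0$, $s=s^*=v/I$ and $A=He_iv^\top$. On $E$, the oracle is $-pq\,\xi^\top(A-A^*)\eta$. We have $\|A-A^*\|^2\ge\|\Pi A\|^2=h$. Conditioning on $\eta$ gives
$$\mathbb E[1_E(\hat\tau_c^*)^2]\ge\pi^3p^2q^2h/2.$$
Since $p^2\ge\pi/I^2$, we have $\Lambda\le q^2/I^2+p^2q^2\le2p^2q^2/\pi$. The ratio is at least $\pi^4h/4$. ∎

### D.2 Proof of Theorem 4.2

*Covariates.* A Hadamard matrix provides an orthonormal basis $x_1,\dots,x_{J-1}$ of $\mathbf 1^\perp\subset\mathbb R^J$ with entries $\pm J^{-1/2}$. Divide the buyers into $J-1$ types, each consisting of $N$ clusters of size $g$. Let $\mathcal C_\nu$ be the space of vectors that are supported on type $\nu$, are constant on clusters, and sum to zero. Let $P_\nu$ be its projection. Take as covariates a basis of
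$$\mathcal M_0=\Big\{\sum_\nu u_\nu x_\nu^\top:u_\nu\in\mathcal C_\nu\Big\}.$$
Then $d=(J-1)(N-1)\le I/g$ and $\mathcal U_0=\mathcal V_0=\{0\}$, so $\sigma_*=\sigma_{\rm opt}$.

For a buyer $i$ of type $\nu$, we have $\|P_\nu e_i\|^2=(N-1)/(Ng)=d/I$. Hence
$$\|\Pi(e_iv^\top)\|^2=\frac dI\langle v,x_\nu\rangle^2,\qquad\|\Pi(ue_j^\top)\|^2=\frac1J\sum_\nu\|P_\nu u\|^2\le\frac{\|u\|^2}J.$$
This proves (a).

*A prior.* Let $\beta_i$ be the sum of a standard normal for buyer $i$ and a standard normal for its cluster. Let $\beta^{(\nu)}$ equal $\beta$ on type $\nu$ and zero elsewhere. Draw $s_\nu\sim\mathsf N(0,Ng/I^2)$ and $\mu\sim\mathsf N(0,L)$. All these normals are independent. Set
$$Y=\mu\mathbf 1\mathbf 1^\top+\mathbf 1\Big(\sum_\nu s_\nu x_\nu\Big)^{\!\top}+A,\qquad A=H\sum_\nu\beta^{(\nu)}x_\nu^\top.$$
The estimand is $\mu$. Below, $o(1)$ refers to $N\to\infty$ with $g$ fixed, uniformly in $J$.

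Put $w=1/\{IJ(J-1)\}$. In the balanced design, $q^2=Iw$ and $p^2q^2=w/(I-1)$. The column effect contributes $w$ to both $\mathbb E\sigma_{\rm opt}^2$ and $\mathbb E\Lambda$. For the interaction,
$$\mathbb E\|A\|^2\le2I,\qquad\mathbb E\|\Pi A\|^2=\sum_\nu\mathbb E\|P_\nu\beta\|^2=d(1+g).$$
Since $d/I\to1/g$, we obtain
$$\mathbb E\Lambda\le(3+o(1))w,\qquad\mathbb E\sigma_{\rm opt}^2\le(2-1/g+o(1))w.\tag{13}$$

*The Bayes risk.* Reveal $\beta_i$ for all $i\in\mathcal I_k$, which can only lower the risk. The remaining information in the data is
$$\mu+\sum_\nu\left(s_\nu-\mathbf 1^\top\beta^{(\nu)}/I\right)x_{\nu j},\qquad j\in\mathcal J_l.$$
If a cluster has $m$ revealed members, its total has conditional variance
$$(g-m)+\frac{(g-m)^2}{m+1}=\frac{(g+1)(g-m)}{m+1}.$$
Let $v_\nu$ be the sum of these variances over the clusters of type $\nu$. Conditionally, the coefficients of the $x_\nu$ are independent normals with known means and variances $(Ng+v_\nu)/I^2$. As $L\to\infty$, the posterior variance of $\mu$ increases to the generalized least squares variance
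$$\min_f\ I^{-2}\sum_\nu(Ng+v_\nu)\langle f,x_\nu\rangle^2,$$
where $f$ ranges over vectors that are supported on $\mathcal J_l$ and sum to one.

Let $y=2\cdot\mathbf 1_{\mathcal J_l}-\mathbf 1$. Then $y\perp\mathbf 1$, $\|y\|^2=J$ and $\langle f,y\rangle=1$. By Cauchy–Schwarz, the minimum is at least
$$I^{-2}\Big(\sum_\nu\frac{\langle y,x_\nu\rangle^2}{Ng+v_\nu}\Big)^{-1}.$$
The $v_\nu$ are identically distributed and independent of $y$. By Jensen's inequality, the limiting Bayes risk is at least $\{I^2J\,\mathbb E(Ng+v_1)^{-1}\}^{-1}$.

As $I\to\infty$, the revealed counts in any two clusters converge to independent $\mathrm{Bin}(g,1/2)$ variables. Chebyshev's inequality therefore shows that $v_1/N$ converges in probability, uniformly in $J$, to
$$(g+1)\,2^{-g}\sum_{m=0}^g\binom gm\frac{g-m}{m+1}=(g+1)(1-2^{-g})\ge g.$$
By bounded convergence, the limiting Bayes risk is at least $(2-o(1))Ng/(I^2J)=(2-o(1))w$.

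Combining this with (13), every estimator satisfies
$$\liminf_{L\to\infty}\ \mathbb E\Big[(\hat t-\tau_c)^2-\sigma_{\rm opt}^2-\frac\Lambda{4g}\Big]\ge\Big(\frac1{4g}-o(1)\Big)w.$$
The right side is positive for $N\ge N_0(g)$. Some realization of the prior then satisfies (b). ∎
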